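# Alternating errors without the Chebyshev condition

Claude

*Autonomous unpublished manuscript*

An approximation $\sum_{j=1}^n\lambda_j\phi_j(x)$ to $f(x)$ is called alternating if its error attains its greatest modulus at $n+1$ points with alternating signs. Curtis and Powell (1966) showed by an example that it need not be a minimax approximation. This paper asks how many alternating approximations there are, and how hard it is to find one. On a finite set, under non-degeneracy conditions, their signed number is an odd integer which is independent of $f$ and may be exponentially large in $n$. A minimax approximation on a finite set is given by linear programming, but finding an alternating one is PPA-complete. It remains so if the extrema need only reach a fixed fraction $\theta>2/3$ of the maximum error.

## 1. Introduction

When $\phi_1,\ldots,\phi_n$ form a Chebyshev set, minimizing the maximum error and making the error alternate at $n+1$ points are the same task. For other functions the tasks differ. Curtis and Powell (1966) approximate $x^2$ on $0\le x\le2$, and observe that

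$$8.4656x-2.0239e^x$$

has three alternating error extrema of size $2.0239$. The best approximation, $0.1842x+0.4186e^x$, has only two extrema, of size $0.5382$. Their theorems reject the first approximation and account for the second.

The present paper is about the rejected approximation. How many like it must there be? Is one of them easier or harder to compute than a best approximation?

What is known concerns existence. Jones and Karlovitz (1970) proved that every continuous $f$ has an alternating *best* approximation precisely when the $\phi_j$ span a weak Chebyshev space. For arbitrary spaces the closest result is the zigzag theorem of Chalendar, Fricain, Popov, Timotin and Troitsky (2009): every $k$-dimensional subspace of $\mathbb R^m$ contains a non-zero vector whose greatest modulus is attained at $k$ coordinates with alternating signs. Counts of alternating simplices, modulo two and with signs, go back to Fan (1952, 1967).

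Theorem 1 counts the alternating approximations on a finite set by means of the determinants of Curtis and Powell. Theorem 2 shows that finding one, even roughly, is complete for the class PPA of Papadimitriou (1994). A polynomial-time method would therefore give one for every problem in that class, including Nash equilibria of two-person games. Theorem 3 treats the case of few parameters and many points.

The first two theorems rest on one observation. If the sign of the error is reversed at every second point, alternating errors become the cell averages of step functions with few changes of sign. This reversal is familiar in the theory of total positivity. Here it identifies the zigzag theorem with the theorem of Hobby and Rice (1965) for piecewise constant densities. The computational form of the latter was proved hard by Filos-Ratsikas and Goldberg (2018), and with a constant tolerance by Deligkas, Fearnley, Hollender and Melissourgos (2022). The hardness in Theorem 2, and the constant $2/3$, are derived from that last result.

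## 2. Notation

The range $S$ is either $\{1,2,\ldots,m\}$ or a closed interval, and $\|\cdot\|$ is the maximum norm on $S$. $V$ is the span of $\phi_1,\ldots,\phi_n$, and $E$ is the span of $V$ and $f$.

Let $0<\theta\le1$. A non-zero function $e$ is said to *$\theta$-alternate at $r$ points* if there are $\xi_1<\cdots<\xi_r$ in $S$ and a sign $\epsilon=\pm1$ such that

$$\epsilon(-1)^ie(\xi_i)\ge\theta\|e\|,\qquad i=1,\ldots,r. \tag{1}$$

The prefix is omitted when $\theta=1$. An approximation $\phi\in V$ is *$\theta$-alternating* if $f-\phi$ satisfies (1) with $r=n+1$.

$V$ is *regular* if none of its non-zero members alternates at $n+1$ points. On a finite set almost every $V$ is regular, because the vectors to be avoided lie in finitely many subspaces of dimension $m-n$.

For an alternating approximation, $D$ is the $(n+1)\times n$ matrix with elements $\phi_j(\xi_i)$, and $\Delta_k$ is $D$ without its $k$th row. We put

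$$\tau=\sum_{k=1}^{n+1}\det\Delta_k. \tag{2}$$

Apart from its sign, this is the quantity $\sigma$ in equation (15) of Curtis and Powell. The approximation is *simple* if its error has exactly $n+1$ extremal points and $\tau\ne0$.

Two computational problems are considered.

*Problem $A(\theta)$.* Given the values of $f,\phi_1,\ldots,\phi_n$ on a finite set, find a $\theta$-alternating approximation. When $\theta=1$, a member of $V$ which shows that $V$ is not regular is also accepted. The length of the data in bits is called $L$.

*Problem $B$.* A Boolean circuit with $N$ gates, each having at most two inputs, computes a map
$$(C_1,C_2):\{0,\ldots,2^b-1\}^2\to\{\pm1\}^2 .$$
The input bits are counted as gates. It is given that $C_i(p)=1$ when $p_i=0$, and $C_i(p)=-1$ when $p_i=2^b-1$. Find a unit square on whose corners each of $C_1$ and $C_2$ takes both signs.

Problem $B$ is a discrete form of Brouwer's theorem, and is complete for the class PPAD (Daskalakis, Skoulakis and Zampetakis, 2021).

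## 3. The theorems

The standing assumptions are listed in Section 4.

**Theorem 1.** Let $S$ be finite and $V$ regular. There is an odd integer $\kappa(V)$ such that

$$\sum\operatorname{sign}\tau=\kappa(V) \tag{3}$$

for every $f$ whose alternating approximations are all simple, the sum being over these approximations. The other $f$ lie in finitely many hyperplanes.

For all positive even $n$ and $\ell$ there is a regular $V$ on $1+n\ell/2$ points with $|\kappa(V)|=(\ell-1)^{n/2}$. In particular, for a suitable space on $2n+1$ points, almost every $f$ has at least $3^{n/2}$ alternating approximations.

**Theorem 2.** For every fixed rational $\theta$ with $2/3<\theta\le1$, Problem $A(\theta)$ is PPA-complete. For any fixed $0<\gamma<1$ it remains PPA-hard if only $n+1-n^{1-\gamma}$ points are required in (1), and even if some minimax approximation is known to be alternating.

**Theorem 3.** Let $d\ge2$ be a fixed power of two. Problem $B$ can be reduced, in time $2^{O(N/d)}N^{O(1)}$, to Problem $A(1)$ with $V$ regular and $n=O(d\log^2d)$. The constants in the exponents and in the bound on $n$ are absolute.

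Hence, if $A(1)$ can be solved for each fixed $n$ in time $O(L^{a(n)})$, where $a(n)=o(n/\log^2n)$, then $B$ can be solved in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$.

The exponent $n+O(1)$ is achieved by solving a linear programme for each choice of $n+1$ points. Theorem 3 shows that this exponent is best possible to within a factor $O(\log^2n)$, provided that $B$ requires time exponential in $N$. That proviso is unproved. It is a strong form of a hypothesis of Babichenko, Papadimitriou and Rubinstein (2016).

## 4. Assumptions and results used in the proofs

Two assumptions are made throughout.

(a) $f,\phi_1,\ldots,\phi_n$ are continuous and linearly independent on $S$.

(b) In computational statements the data are rational numbers written in binary.

Four published results are quoted.

(c) A continuous odd map of a sphere into itself has odd degree (Borsuk, 1933).

(d) For each fixed $\varepsilon<1/5$ the following problem is PPA-hard (Deligkas *et al.*, 2022). Given probability measures $\mu_1,\ldots,\mu_c$ on an interval, with piecewise constant densities, find a step function $g$ with values $\pm1$ and at most $c$ changes of sign, such that $|\int g\,d\mu_j|\le\varepsilon$ for all $j$.

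(e) There is an explicit acyclic network with $2^s$ inputs, $2^s$ outputs and $O((s+1)2^s)$ nodes of in-degree at most two, in which any matching of inputs to outputs can be realized by disjoint paths. The paths can be found in polynomial time (Beneš, 1965).

(f) Let $v_1,\ldots,v_R\in\mathbb R^k$ satisfy $\sum v_iv_i^T=I$, and let $0<\delta<1$. One can select in polynomial time $\lfloor(1-\delta)^2k\rfloor$ of the vectors whose Gram matrix has no eigenvalue below $\delta^2k/R$ (Spielman and Srivastava, 2012).

A problem belongs to PPA if it reduces to the following one. A finite graph of degree at most two is described by a polynomial-time rule for listing the neighbours of a node. One node of degree one is given, and another is to be found.

## 5. Proof of Theorem 1

**Lemma 1.** Let $0\le c<m$. A vector $e\in\mathbb R^m$ has norm one and alternates at $m-c$ points if and only if

$$e_i=(-1)^i\int_{i-1}^i g(t)\,dt,\qquad i=1,\ldots,m, \tag{4}$$

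for a step function $g$ with values $\pm1$ and at most $c$ changes of sign.

*Proof.* Given $g$, assign each change of sign to one cell $[i-1,i]$ containing it, and let $\nu_i$ be the number assigned to the $i$th cell. Put $w_i=i-\nu_1-\cdots-\nu_i$. If $\nu_i=0$ then $e_i=\epsilon(-1)^{w_i}$, where $\epsilon$ is the initial sign of $g$.

Now $w_0=0$ and $w_m\ge m-c$. Also $w_i$ exceeds $w_{i-1}$ only when $\nu_i=0$, and then by one. The indices at which $w$ first reaches $1,2,\ldots,m-c$ are therefore points of alternation.

Conversely, given $e$, let $g$ be constant on each of the $m-c$ cells of alternation, and give it one change of sign in each other cell. The change can be placed, possibly at an end of its cell, so that (4) holds there. Between successive cells of alternation $i<i'$ there are $i'-i-1$ changes, so the right-hand side of (4) has opposite signs at $i$ and $i'$. A suitable initial sign therefore gives (4) everywhere. ∎

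Put $p=m-n$. For non-zero $u\in\mathbb R^p$, let $h=\sum|u_j|$, and divide $[0,m]$ into consecutive intervals of lengths $m|u_j|/h$. Let $g$ have the sign of $u_j$ on the $j$th interval, as in the proof of the Hobby–Rice theorem by Pinkus (1976). Define $Z(u)$ to be $h$ times the vector (4), and put $Z(0)=0$.

$Z$ is continuous, odd and positively homogeneous. By Lemma 1 it maps the non-zero $u$ onto the vectors that alternate at $n+1$ points. Let $\pi$ be the projection of $\mathbb R^m$ onto $\mathbb R^m/V$. Since $V$ is regular, $\pi Z$ vanishes only at the origin. It is therefore a proper map between spaces of dimension $p$, and by (c) its degree is odd. The errors of the alternating approximations to $f$ are the vectors $Z(u)$ for which $\pi Z(u)=\pi f$.

Let $e=Z(u)$ be the error of a simple approximation. Each of the non-extremal cells $i_1<\cdots<i_{p-1}$ contains a change of sign $t_j$ in its interior, and there can be no others. Thus $u_j$ has the sign $\epsilon(-1)^{j-1}$ for some $\epsilon=\pm1$, and $e(\xi_k)=\epsilon(-1)^kh$. It follows that $e$ determines $h$, $\epsilon$, the $t_j$, and hence $u$.

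Near this $u$ the map $\pi Z$ factorizes as

$$u\mapsto(h,t_1,\ldots,t_{p-1})\mapsto(h,e_{i_1},\ldots,e_{i_{p-1}})\mapsto\pi e .$$

The signs of the three Jacobians are now found, omitting factors that depend only on $m$ and $n$.

The first has the sign $\epsilon^p$. The second is triangular, with $\partial e_{i_j}/\partial t_j=2h\epsilon(-1)^{i_j+j-1}$, so its sign is $\epsilon^{p-1}(-1)^{\sum i_j}$.

For the third, let $s$ have components $\epsilon(-1)^k$ at the $\xi_k$ and zero elsewhere. The Jacobian is the determinant whose columns are $\phi_1,\ldots,\phi_n$, $s$, and the coordinate vectors numbered $i_1,\ldots,i_{p-1}$. Expansion by the coordinate vectors, and then by $s$, gives $(-1)^{\sum i_j}\epsilon\tau$.

The product of the three signs is the sign of $\tau$. Summing over the preimages of $\pi f$ proves (3), with $\kappa(V)$ equal to the degree or to its negative.

If $f$ has an alternating approximation which is not simple, then $f$ lies in the span of $V$, the vector of signs at the extremal points, and the coordinate vectors of the other points. This span is a proper subspace, either because there are more than $n+1$ extremal points or because $\tau=0$. There are finitely many such subspaces.

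For the example, let $S$ consist of one initial point followed by $n/2$ blocks of $\ell$ points. To each block belong two basis functions, which vanish outside it and take on it the values

$$(-1)^i\cos(i\pi/\ell),\qquad(-1)^i\sin(i\pi/\ell),\qquad i=1,\ldots,\ell .$$

A non-zero combination of the two attains its greatest modulus at no more than two points. Two such points are either consecutive, with opposite signs, or are $1$ and $\ell$, with equal signs. In particular $V$ is regular.

Let $f$ be one at the initial point and zero elsewhere. An alternating error must use the initial point and two points of every block. It therefore has norm one, and takes the values $-1,+1$ at consecutive points of each block. There are $\ell-1$ choices in each block, and each choice determines the two coefficients.

The first row of $D$ is zero, so in every case $\tau=\det\Delta_1=(-\sin(\pi/\ell))^{n/2}$. All these approximations are simple, and (3) gives $|\kappa(V)|=(\ell-1)^{n/2}$. ∎

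For fixed even $n$ the order $m^{n/2}$ in this example cannot be exceeded. Indeed the normalized errors of simple approximations are vertices of the unit ball of $E$. This polytope has dimension $n+1$ and at most $2m$ facets, so it has $O(m^{n/2})$ vertices (McMullen, 1970).

## 6. Proof of Theorem 2

*Membership of PPA.* The argument adapts the path used by Prescott and Su (2005) to prove Fan's lemma.

Put $k=n+1$ and $\phi_k=f$, and let $E_j$ be the span of $\phi_1,\ldots,\phi_j$. With $\eta$ a positive infinitesimal, let $P_j$ be the polytope of those $e\in E_j$ for which

$$|e_i|\le1+\eta^i,\qquad i=1,\ldots,m, \tag{5}$$

and the coefficient of $\phi_j$ is non-negative. The facet on which that coefficient vanishes is called the *base*.

At any point of $E_j$, the coordinates for which (5) is an equality are independent functionals on $E_j$, for otherwise $\eta$ would satisfy a non-trivial polynomial equation. The same holds on $E_{j-1}$. Hence $P_j$ is a simple polytope.

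The *word* of a face is the sequence of signs of the coordinates for which (5) is an equality throughout the face. Take as nodes the pairs $(j,v)$, where $v$ is a vertex of $P_j$. Join the ends of every edge of $P_j$ whose word is $+-+\cdots$, of length $j-1$.

A vertex off the base has a word of length $j$, and its edges correspond to the deletions of one letter. If the word alternates, exactly one deletion gives $+-+\cdots$. Otherwise there is either no such deletion, or there are two, namely those of a doubled letter.

A vertex on the base has a word of length $j-1$, shared by the one edge that leaves the base. Its degree is one if the word is $+-+\cdots$, and zero otherwise.

For $j<k$, join also each alternating vertex $v$ off the base of $P_j$ to whichever of $\pm v$ has a word beginning with $+$, regarded as a vertex on the base of $P_{j+1}$. A point with $j$ equalities in (5) cannot lie in $E_{j-1}$, so this matches the two kinds of node one to one.

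All degrees are now at most two. The nodes of degree one are the origin in $P_1$ and the alternating vertices off the base of $P_k$. Neighbours are computed by a pivot step, polynomials in $\eta$ being compared lexicographically.

Setting $\eta=0$ in such a vertex of $P_k$ gives an $e\in E$ of norm one which alternates at $n+1$ points. If the coefficient of $f$ in $e$ is non-zero, division by it gives the error of an alternating approximation. If it is zero and $\theta=1$, then $e$ is an accepted answer. If it is zero and $\theta<1$, first add a multiple of $f$ of norm $(1-\theta)/2$; the sum $\theta$-alternates at the same points. Thus $A(\theta)$ belongs to PPA for every rational $\theta$ in $(0,1]$.

*Hardness.* Take an instance of (d), with

$$\varepsilon=\frac{1-\theta}{1+\theta}<\frac15 .$$

Divide the interval into $M>c$ cells on each of which all the densities are constant. After a piecewise linear change of variable the cells are $[i-1,i]$. Let $\mu_{ji}$ be the mass that $\mu_j$ gives to the $i$th cell, and define

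$$W=\Big\{x\in\mathbb R^M:\ \sum_i(-1)^i\mu_{ji}x_i=0,\quad j=1,\ldots,c\Big\}. \tag{6}$$

The dimension $w$ of $W$ is at least $M-c$.

Suppose that $x\in W$ has norm one and $\theta$-alternates at $w$ points. Put $\beta=2/(1+\theta)$. Let $y_i=\operatorname{sign}x_i$ at those points, and elsewhere let $y_i$ be the number in $[-1,1]$ nearest to $\beta x_i$. Since $\beta=1+\varepsilon$ and $\beta\theta=1-\varepsilon$, we have $\|y-\beta x\|\le\varepsilon$.

The construction in Lemma 1 turns $y$ into a step function $g$ with at most $c$ changes of sign. By (4) and (6),

$$\Big|\int g\,d\mu_j\Big|=\Big|\sum_i(-1)^i\mu_{ji}(y_i-\beta x_i)\Big|\le\varepsilon .$$

Thus $x$ yields a solution of (d) in polynomial time.

Now let $S$ consist of an initial point followed by $K=\lceil w^{1/\gamma}\rceil+1$ blocks of $M$ points. Let $V$ consist of the functions that vanish at the initial point and belong to $W$ on every block. Then $n=Kw$ and $K>n^{1-\gamma}$. Let $f$ be one at the initial point and zero elsewhere.

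Suppose that $e\in E$ $\theta$-alternates at $n+1-n^{1-\gamma}$ or more points. Some block contains $w$ of them, since otherwise there would be at most $n+1-K$. The restriction of $e$ to this block, when normalized, is a vector $x$ of the kind just considered. This proves hardness.

Finally, by the first part of the proof, $W$ contains a vector of norm one that alternates at $w$ points. Placing it in every block, with suitable signs, gives an alternating error of norm one. This error is minimax, because every approximation has error one at the initial point. ∎

## 7. Proof of Theorem 3

The first step expresses a fixed-point problem in $q$ variables as an alternation problem with $2q$ parameters.

**Lemma 2.** Let $F_j=G_j-H_j$, $j=1,\ldots,q$, where each $G_j$ and $H_j$ is the maximum of a list of at most $M$ affine functions of $v\in\mathbb R^q$. One can construct in polynomial time $f$ and a regular $V$, with $n=2q$ and $m\le1+q(2M+1)$, whose alternating approximations correspond one to one to the points $v\in[-1,1]^q$ satisfying, for all $j$,

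$$F_j(v)\ge0\ \text{ if }v_j>-1,\qquad F_j(v)\le0\ \text{ if }v_j<1. \tag{7}$$

*Proof.* Make each affine function linear in $(t,v)$ by multiplying its constant term by $t$. Multiply all of them by one positive constant, so that each is at most $\frac14\max(|t|,\|v\|)$ in modulus. This does not affect (7).

Given $(t,v,a)\in\mathbb R^{1+2q}$, form a vector $e$ whose first entry is $-t$. It is followed by $q$ groups. The $j$th group consists of, in order,

(i) the numbers $a_j+g(t,v)$, for $g$ in the list of $G_j$;

(ii) the number $-v_j$;

(iii) the numbers $-a_j-g(t,v)$, for $g$ in the list of $H_j$.

Let $V$ be the space given by $t=0$, and let $f$ be given by $t=1$, $v=a=0$.

Suppose that $e\ne0$. If $a_j\ge0$, no entry (i) equals $-\|e\|$ and no entry (iii) equals $\|e\|$. The group then supplies at most two points of alternation, and if it supplies two their signs are $+,-$. If $a_j\le0$ the signs are reversed. Alternation at $2q+1$ points therefore requires $|t|=\|e\|$, so $V$ is regular.

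For an alternating error $t=\|e\|=1$. Every group supplies $+,-$, so $a_j>0$. Also

$$a_j+G_j(v)\le1,\qquad a_j+H_j(v)\le1. \tag{8}$$

If $v_j>-1$, the positive extremum is in (i), so the first inequality is an equality and $F_j\ge0$. If $v_j<1$, the negative extremum is in (iii), so the second is an equality and $F_j\le0$. Hence (7) holds, and $a_j=1-\max(G_j,H_j)$.

Conversely, if (7) holds, this choice of $a_j$ gives an error of norm one with extrema $+,-$ in each group. ∎

A *table* will mean a continuous piecewise linear function of one variable, constant outside a bounded interval. It is the difference of two convex functions, neither having more pieces than the table.

An equation $z=T(l)$, where $T$ is a table and $l$ is affine in the variables, can be put in the form (7). One scales $z$ so that the range of $T$ lies in $[-1,1]$, and takes $F=T(l)-z$. It remains to evaluate the circuit of Problem $B$ with few tables. Grouping and routing are used for a similar purpose by Marx (2010).

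By inserting copying gates, which multiplies $N$ by at most a constant, we may suppose that each gate feeds at most two others. Order the gates so that each follows its inputs, beginning with the binary digits of $p_1$ and $p_2$ in order. Divide them into $d$ consecutive groups of at most $w=\lceil N/d\rceil$ gates.

A string of at most $2w$ bits is stored as an integer. Any function of one such string is given by a table with $2^{O(w)}$ pieces. Strings which occupy disjoint binary positions are merged by addition.

Bisect the list of groups repeatedly. Each wire between different groups passes from the left half to the right half of exactly one of the resulting lists. Consider a list whose halves contain $2^s$ groups each. Its crossing wires form a bipartite multigraph of degree at most $2w$, which by König's theorem is a union of $2w$ matchings.

Route these matchings through the network (e). Each node carries at most $2w$ bits, and its string is the sum of at most two tables applied to the strings of its predecessors. Over all the lists this requires $O(d\log^2d)$ tables.

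A group receives $O(\log d)$ strings, containing at most $2w$ bits in all. They are moved to disjoint positions by tables and added, and one more table gives the values of all the gates in the group. Each table depends only on earlier ones.

Call $y\in(0,2^b)^2$ *good* if both coordinates are at distance at least $1/20$ from the integers. For good $y$, the digits of $\lfloor y_i\rfloor$ are obtained, at most $w$ at a time, by $O(d)$ further tables. To extract the leading digits one uses a table which agrees with $\lfloor y_i/2^r\rfloor$, for the appropriate $r$, except within $1/20$ of a jump. One then subtracts $2^r$ times the result and repeats.

Thus $O(d\log^2d)$ tables, each with $2^{O(w)}$ pieces, compute functions $o_1(y),o_2(y)$ with values in $[-1,1]$, such that $o_i(y)=C_i(\lfloor y\rfloor)$ for good $y$.

The remaining $y$ are dealt with by the averaging device of Daskalakis, Goldberg and Papadimitriou (2009). Introduce variables $u_1,u_2$ in $[1/10,\ 2^b-9/10]$, to be scaled to $[-1,1]$. Make five copies of the tables, with inputs

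$$y^{(s)}=(u_1+s/5,\ u_2+s/5),\qquad s=0,\ldots,4 .$$

Each coordinate spoils at most one of these points, so at least three are good. To $u_i$ attach the function $F_i=\sum_s o_i(y^{(s)})$.

Consider a solution of (7). If $u_i$ were at its lower bound, every good point would give $o_i=1$, so that $F_i\ge1$, contrary to (7). The upper bound is excluded in the same way. Hence $F_1=F_2=0$, and each $C_i$ takes both signs among the good points. Their integer parts are corners of one unit square, which solves $B$.

Lemma 2 now gives the stated reduction, all numbers having length polynomial in $N$. If $a(n)=o(n/\log^2n)$, then $a(n)=o(d)$ for the values of $n$ that occur. The total time is then $O(2^{\varepsilon N})$ when $d$ is large enough. ∎

## 8. An application of the theorems

On an interval, regularity still ensures that an alternating approximation exists. Apply the zigzag theorem, or the first part of Section 6, to $E$ on finer and finer grids, and normalize the resulting functions. Since $E$ has finite dimension, a subsequence converges uniformly, together with its points of alternation. Neighbouring points carry opposite signs, so they remain distinct. The limit alternates at $n+1$ points, and by regularity it is not in $V$.

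Consider now $\lambda_1x+\lambda_2e^x$ on $0\le x\le2$. A member which alternates at three points must have $\lambda_2\ne0$, and we may take $\lambda_2=1$. It is then strictly convex, so it must equal $1$ at both ends and have minimum $-1$. But the end conditions give $\lambda_1=-(e^2-1)/2$, for which the minimum is $-0.5157$.

The space is therefore regular, and every continuous $f$ outside it has an alternating approximation. The existence of the one in Section 1 owes nothing to the choice $f=x^2$. Its determinants are

$$\det\Delta_1=2.1495,\qquad\det\Delta_2=-2.0000,\qquad\det\Delta_3=-1.1227 .$$

Their mixed signs are the reason why it is not minimax. Their sum $\tau=-0.9732$ shows that it is simple.

Regularity cannot be omitted from the existence statement. On two points, $f=(1,1)$ has no alternating approximation by multiples of $(1,-1)$.

## 9. Extensions to the theorems

The difficulty found in Theorem 2 persists for smooth functions on an interval.

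**Theorem 4.** Let $\theta$ be a fixed rational with $2/3<\theta<1$. Finding a $\theta$-alternating approximation on $[0,1]$ is PPA-complete when $f,\phi_1,\ldots,\phi_n$ are polynomials given by their full lists of coefficients.

*Proof.* Put $\theta'=(1+\theta)/2$. By Markov's inequality there is a grid of polynomial size on which every member of $E$ attains at least $\theta'$ times its norm. Since $\theta'^2\ge\theta$, a solution of $A(\theta')$ on this grid solves the problem. This gives membership.

For hardness choose a rational $\eta>0$ with $\theta-2\eta>2/3$, and take an instance of $A(\theta-2\eta)$. For $x\in\mathbb R^m$ let $\hat x$ be its broken-line interpolant at equally spaced points of $[0,1]$. Let $Tx$ be the Bernstein polynomial of $\hat x$ of degree $\lceil m^2/\eta^2\rceil$. Since $\hat x$ has Lipschitz constant at most $2m\|x\|$,

$$\|Tx-\hat x\|\le\eta\|x\| .$$

Apply the injective linear map $T$ to the data. If $Tx$ $\theta$-alternates at $n+1$ points, then $\hat x$ $(\theta-2\eta)$-alternates there. Move each point to a knot, in a direction in which $|\hat x|$ does not decrease. No zero is crossed, so the order is preserved, and the finite problem is solved. ∎

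If much more is conceded, the problem becomes easy.

**Theorem 5.** Let $S$ have $m$ points.

(i) A $\theta$-alternating approximation with $\theta=1/(3n+3)$ can be found in polynomial time.

(ii) Fix $0<\delta<1/3$. In expected polynomial time one can find an approximation whose error $\theta$-alternates at $(1-3\delta)(n+1)-1$ or more points, with $\theta=\delta^{3/2}/(6\sqrt{\ln4m})$.

*Proof.* Let $k=n+1$, and let $a_i\in\mathbb R^k$ be the vector of values of $\phi_1,\ldots,\phi_n,f$ at the point $i$.

(i) This is the classical argument for Fekete points. Start with $k$ independent $a_i$, and exchange one for another whenever this more than doubles the modulus of their determinant. The process stops after polynomially many steps. By Cramer's rule every $a_i$ is then a combination of the chosen vectors with coefficients at most two in modulus.

The member of $E$ which takes the values $\pm1$ alternately at the chosen points therefore has norm at most $2k$. If its coefficient of $f$ is zero, add a multiple of $f$ of norm $1/4$. The ratio obtained is at least $1/(3k)$.

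(ii) Keep a list of $R$ vectors, with repetitions allowed, and let $Q$ be the sum of $aa^T$ over the list. Begin with the $k$ vectors found in (i), for which $Q=Q_0$ and $a_i^TQ_0^{-1}a_i\le4k$ for all $i$. Append $a_i$ whenever $a_i^TQ^{-1}a_i>4k/R$.

Each step multiplies $\det Q$ by more than $1+4k/R$, which is at least $(1+1/R)^{3k/2}$ because $R\ge k$. With the inequality of the means this gives

$$(R/k)^{3k/2}\le\det(Q_0^{-1}Q)\le(4R)^k .$$

The process therefore stops with $R\le16k^3$. At that stage all the vectors $v_i=Q^{-1/2}a_i$ have squared length at most $4k/R$.

Apply (f) to the list, obtaining a set $J$ of $\lfloor(1-\delta)^2k\rfloor$ distinct points. Given signs $s_j$, $j\in J$, let $z$ be the shortest solution of $v_j\cdot z=s_j$, and put $e_i=v_i\cdot z$. Then $e\in E$, and $e_i=c_i\cdot s$ for a vector $c_i$ of Euclidean length at most $2/\delta$.

Divide $J$ into consecutive runs of length $\lceil1/\delta\rceil$, the last being possibly shorter. Let $s$ alternate within each run, the initial signs of the runs being independent and uniformly random. At most one alternation is lost at each junction, so at least $(1-\delta)|J|\ge(1-3\delta)k-1$ remain.

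By Cauchy's inequality, $e_i$ is a combination of the random signs whose coefficients have sum of squares at most $8/\delta^3$. Hoeffding's inequality gives $\|e\|\le4\delta^{-3/2}\sqrt{\ln4m}$ with probability at least $1/2$. Repeat until this holds, and adjust the coefficient of $f$ as in (i). ∎

## 10. Conclusion

For a Chebyshev set, alternation is the usual means of computing a minimax approximation. In a general linear space on a finite set the minimax problem is still a linear programme, while the alternation problem is PPA-complete. Unless all of PPA can be solved in polynomial time, no modification of the exchange method can always produce alternating extrema of nearly equal size in polynomial time. This gives a further reason to take the signs of a reference from the determinants, as in the second theorem of Curtis and Powell.

The complexity of $A(\theta)$ for fixed $\theta\le2/3$ has not been determined. By Section 6, a polynomial-time method for any fixed $\theta>0$ would divide $c$ measures by $c$ cuts so that each side received a fixed fraction of every measure. The best guarantee known to us for that problem is the fraction $1/(2c)$ of Alon and Graur (2020).
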